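# Co-detectability of finite-state automata is PSPACE-complete, with exact thresholds on the local observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-state automaton watched by $L$ local observers is *co-detectable* if, on every infinite run, some observer knows the current state from its $k$-th observation onwards, where the delay $k$ does not depend on the run. Zhang introduced this property and showed that its verification is coNP-hard and belongs to PSPACE. We prove that it is PSPACE-complete, even for deterministic deadlock-free automata with two outputs and logarithmically many events in which every observer sees every cycle.

We then determine the complexity under all combinations of constant bounds on the numbers of observers, outputs, events per observer, and observers per event. The problem is NL-complete if the first number is bounded. Otherwise it is coNP-complete if one of the other three bounds is 1, and PSPACE-complete in all remaining cases. We obtain the corresponding classifications for co-diagnosability and co-predictability, which remain PSPACE-complete when no two observers share an event.

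Finally, for fixed $L\ge2$, the worst-case least delay of a co-detectable automaton with $n$ states is $\Theta(n^{L+1})$. If no two observers share an event, or each sees only one output symbol, it is at most $n^2$ for every $L$.

**Keywords:** discrete-event system, co-detectability, co-diagnosability, co-predictability, delay, complexity

## 1 Background

### 1.1 Decentralized state and fault inference

A partially observed discrete-event system reveals only the labels of some of its events. Strong detectability [9] asks whether sufficiently long observations always identify the current state. Diagnosability and predictability ask whether they reveal a fault after it occurs, or announce it beforehand.

In a decentralized setting, several observers see different sets of events and do not communicate. A task is accomplished if on each run at least one of them succeeds. This gives co-diagnosability [3], co-predictability [5] and co-detectability [10].

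### 1.2 Literature review

With one observer, all three properties are NL-complete [1, 7, 10]. With arbitrarily many, Cassez [2] proved that co-diagnosability is PSPACE-complete.

Zhang [10] verified all three decentralized properties in polynomial space by means of a concurrent composition, and proved that co-predictability is PSPACE-hard. For co-detectability, the lower bound in [10] is coNP-hardness, obtained from the intersection problem for acyclic automata. The journal version of [10] states the same bounds, and we know of no later work that narrows the gap. Strong detectability of *modular* systems is PSPACE-complete [8], but there the plant is a succinctly presented product, whereas here it is given explicitly.

We use several ideas from these papers. The graph in Section 2.3 is a variant of Zhang's composition. Our PSPACE lower bounds start from Kozen's theorem [4] and, as in [2, 10], put each input automaton in a separate branch of the plant. Hiding the entrance of the $i$-th branch from the $i$-th observer is Cassez's device, and he also bounds diagnosis delays by pumping in a product. PSPACE-hardness under sparse communication is known for reachability in lines and stars of cooperating components [6]. Our sparse construction uses a ring in which neighbours share a single event.

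### 1.3 Contributions

1. We prove that co-detectability is PSPACE-complete (Theorem 3). Two outputs and $O(\log N)$ events suffice, where $N$ is the input size. Under logarithmic-space reductions, $o(\log N)$ events do not suffice.
2. We bound the least delay of a co-detectable automaton by $n(n+1)^L$, and show that the exponent $L+1$ is optimal for every $L\ge2$. For observers with disjoint event sets, or with one output symbol each, the bound drops to $n^2$ (Theorems 1 and 2).
3. We classify all three properties under arbitrary bounds $\bar L,\bar p,\bar c,\bar d\in\mathbb Z_+\cup\{\infty\}$ on the numbers of observers, outputs, events per observer, and observers per event (Table 1).

| bounds | co-detectability (Thm. 5) | co-diagnosability (Thm. 6) | co-predictability (Thm. 7) |
|---|---|---|---|
| $\bar L<\infty$ | NL | NL | NL |
| $\bar L=\infty$, $\min(\bar p,\bar c)=1$ | coNP | coNP | coNP |
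| $\bar L=\infty$, $\bar p,\bar c\ge2$, $\bar d=1$ | coNP | PSPACE | PSPACE |
| $\bar L=\infty$, $\bar p,\bar c,\bar d\ge2$ | PSPACE | PSPACE | PSPACE |

**Table 1.** Each problem is complete for the class shown. The first row is implicit in earlier work. The unrestricted problems in the last two columns were settled in [2, 10].

Section 2 fixes notation and prepares the tools. Section 3 treats the three properties in turn, and Section 4 concludes.

## 2 Preliminaries

We write $\epsilon$ for the empty word, $u\sqsubset w$ if $u$ is a finite prefix of $w$, and $[i,j]$ for $\{i,\dots,j\}$. All reductions use logarithmic space. We use Savitch's theorem and the equality $\mathsf{NL}=\mathsf{coNL}$ freely.

### 2.1 Finite automata

A deterministic finite automaton (DFA) may have a partial transition function. It is *complete* if this function is total, and *deadlock-free* if every state has an outgoing transition. It *reads* a finite or infinite word if that word labels a path from the initial state, regardless of acceptance.

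**Proposition 1 (Kozen [4]).** *Deciding whether given complete DFAs accept a common word is PSPACE-complete.*

By coding letters as binary blocks, one may assume that the alphabet has two letters.

For $m\ge2$ and $r\ge1$, define DFAs $\mathcal C_0,\dots,\mathcal C_{r-1}$ over $\{e_0,\dots,e_{r-1}\}$, called the *base-$m$ counters*. The DFA $\mathcal C_j$ has states $0,\dots,m-1$ and starts in $0$. The letter $e_h$ leaves its state unchanged if $h<j$ and resets it to $0$ if $h>j$. The letter $e_j$ adds one, and is undefined in state $m-1$.

**Lemma 1.** *The longest word read by all $r$ counters has length $m^r-1$.*

*Proof.* Let $v_j$ be the state of $\mathcal C_j$. Every letter increases $\sum_jv_jm^j\in[0,m^r-1]$ by at least one. Ordinary base-$m$ counting increases it by exactly one at each step. ∎

Using the counters as a clock, a standard trick, removes accepting states from Proposition 1.

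**Proposition 2.** *Deciding whether given deadlock-free DFAs over two letters read a common infinite word is PSPACE-hard.*

*Proof.* Let complete DFAs $\mathcal B_i$ over $\Gamma$ be given, with $r$ states in total. Their product has fewer than $2^r$ states. Take these DFAs together with $r$ base-2 counters, over the alphabet $(\Gamma\times\{e_0,\dots,e_{r-1}\})\cup\{\#\}$. On a pair, each $\mathcal B_i$ uses the first component and each counter uses the second. The letter $\#$ resets a counter from any state. In $\mathcal B_i$ it is defined only at accepting states, and leads to the initial state. All these DFAs are deadlock-free.

If the original DFAs accept a common word, they accept one of length less than $2^r$. Pair it with a word read by all counters, append $\#$, and repeat the result forever. This gives a common infinite word. Conversely, a common infinite word contains $\#$ by Lemma 1. The first components of the letters before the first $\#$ form a word accepted by every original DFA.

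Finally, code the letters by binary blocks of equal length, and replace the transitions leaving each state by the prefix tree of their codes. This preserves determinism, deadlock-freeness and the answer. ∎

By König's lemma, DFAs read a common infinite word if and only if they read common words of every finite length.

### 2.2 Finite-state automata

We use the model of [10]. A *finite-state automaton* (FSA) $\mathcal S=(X,T,X_0,\delta,\Sigma,\ell)$ has finite sets $X$ of states, $T$ of events and $\Sigma$ of outputs, initial states $X_0\subseteq X$, transitions $\delta\subseteq X\times T\times X$, and a labeling $\ell:T\to\Sigma\cup\{\epsilon\}$. We put $n=|X|$ and exclude the trivial case $X_0=\emptyset$. An event $t$ is *observable* if $\ell(t)\ne\epsilon$.

A *run* is a transition sequence starting in $X_0$. The event sequences of finite and infinite runs form the sets $L(\mathcal S)$ and $L^\omega(\mathcal S)$. A *cycle* is a nonempty closed transition sequence, not necessarily simple.

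We call $\mathcal S$ *standard* if it has one initial state, is deterministic with respect to events, is deadlock-free, and has an observable event on every cycle. None of our upper bounds assumes these conditions.

There are $L\ge1$ *local observers*. Observer $i$ is given by a set $T_i$ of observable events. Its observation map is the morphism $O_i$ with $O_i(t)=\ell(t)$ for $t\in T_i$ and $O_i(t)=\epsilon$ otherwise. A transition is *$i$-visible* if its event is in $T_i$, and *$i$-silent* otherwise. The *estimate* $\mathcal M_i(\sigma)$ is the set of last states of finite runs whose event sequence $s$ satisfies $O_i(s)=\sigma$.

Let $N$ be the size of the whole input, and put
$$p=|\Sigma|,\qquad c=\max_i|T_i|,\qquad d=\max_{t\in T}|\{i:t\in T_i\}|.$$
An instance *obeys the bounds* $(\bar L,\bar p,\bar c,\bar d)$ if $L\le\bar L$, $p\le\bar p$, $c\le\bar c$ and $d\le\bar d$. The observers are *disjoint* if $d\le1$. They are *unary* if $|\ell(T_i)|\le1$ for all $i$, which holds whenever $p\le1$ or $c\le1$.

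### 2.3 Concurrent composition

For $\alpha\in\Sigma$, write $y\Rightarrow_i^\alpha y'$ if some transition sequence from $y$ to $y'$ is observed by $i$ as $\alpha$. Consider a run $x_0\xrightarrow{t_1}x_1\xrightarrow{t_2}\cdots$. An *$i$-shadow* of it up to time $\tau$ is a sequence $y_0,\dots,y_\tau$ with $y_0\in\mathcal M_i(\epsilon)$ and
$$y_j=y_{j-1}\ \text{ if }t_j\notin T_i,\qquad y_{j-1}\Rightarrow_i^{\ell(t_j)}y_j\ \text{ if }t_j\in T_i. \tag{1}$$
By induction on $\tau$, the possible values of $y_\tau$ form exactly the set $\mathcal M_i(O_i(t_1\cdots t_\tau))$. This set contains $x_\tau$.

The graph $\mathrm{CC}$ follows a run together with one shadow per observer. Its vertices are the tuples $(x,y_1,\dots,y_L)\in X\times(X\cup\{\diamond\})^L$, so their number is
$$D=n(n+1)^L.$$
There are two kinds of edges.

- A *step* moves $x$ along a transition with some event $t$, updates each $y_i\ne\diamond$ according to (1), and keeps each $\diamond$. It *counts for $i$* if $y_i\ne\diamond$ and $t\in T_i$.
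- A *release* replaces one component $y_i\in X\setminus\{x\}$ by $\diamond$.

A vertex is *initial* if $x\in X_0$ and $y_i\in\mathcal M_i(\epsilon)$ for all $i$. It is *final* if all $y_i$ equal $\diamond$ and an infinite transition sequence starts at $x$.

## 3 Main results

### 3.1 Co-detectability

#### 3.1.1 Formulation

**Definition 1 ([10]).** A number $k\in\mathbb N$ is a *delay* of $\mathcal S$ if
$$(\forall s\in L^\omega(\mathcal S))(\exists i)(\forall\sigma\sqsubset O_i(s))\ \big[\,|\sigma|\ge k\implies|\mathcal M_i(\sigma)|=1\,\big].$$
The FSA is *co-detectable* if it has a delay.

**Problem 1 (CO-DETECTABILITY).**
INSTANCE: An FSA $\mathcal S$ and sets $T_1,\dots,T_L$.
QUESTION: Does $\mathcal S$ have a delay?

**Remark 1.** An observer that sees fewer than $k$ symbols on a run satisfies the condition of Definition 1 vacuously. The constructions in Proposition 6 and Theorem 4 use this feature. Those in Theorems 2 and 3 do not, since there every observer sees infinitely many symbols on every infinite run.

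#### 3.1.2 Equivalent conditions

An infinite run with event sequence $s$ *defeats $i$ at level $k$* if $|\mathcal M_i(\sigma)|>1$ for some $\sigma\sqsubset O_i(s)$ with $|\sigma|\ge k$. Equivalently, for some $\tau$, at least $k$ of its first $\tau$ transitions are $i$-visible and some $i$-shadow has $y_\tau\ne x_\tau$.

A *$k$-witness* is an infinite run that defeats every observer at level $k$. Thus $k$ is a delay if and only if there is no $k$-witness.

**Proposition 3.** *A $k$-witness exists if and only if $\mathrm{CC}$ has a path from an initial to a final vertex on which, for every $i$, at least $k$ steps count for $i$.*

*Proof.* "if": The first component gives a finite run, which extends to an infinite one. Component $i$, up to its release, is a shadow showing that this run defeats $i$ at level $k$.

"only if": Follow the witness and its $L$ shadows, and release each shadow when it ends. ∎

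**Theorem 1.**

1. *An FSA is co-detectable if and only if $D=n(n+1)^L$ is a delay.*
2. *If the observers are unary or disjoint, the FSA is co-detectable if and only if $n^2$ is a delay.*

*Proof.* In each part we take a witness at the stated level and construct a $k$-witness for an arbitrary $k\ge1$.

*Part 1.* Take the path given by Proposition 3 for level $D$. Fix $i$. Among the first vertex and the targets of the first $D$ steps counting for $i$, two coincide. So the path has a closed segment containing a step that counts for $i$. For every $i$, insert $k$ copies of this segment where it starts. Proposition 3 now gives a $k$-witness.

*Part 2.* Let $\rho$ be an $n^2$-witness, with states $x_0,x_1,\dots$. For each $i$, choose a shadow $y^i_0,\dots,y^i_{\tau_i}$ with $y^i_{\tau_i}\ne x_{\tau_i}$ that spans at least $n^2$ $i$-visible transitions. Consider the pairs $(x_j,y^i_j)$ at time $0$ and just after each of the first $n^2$ such transitions. Two of these pairs coincide.

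Hence, before time $\tau_i$, the run $\rho$ contains a cycle $W_i$ that has an $i$-visible transition and along which the shadow also returns to its starting state. Repeating $W_i$ preserves the defeat of $i$ and raises its level. It may, however, destroy the shadows of other observers.

*Unary observers.* Let $\alpha_i$ be the symbol seen by $i$. Repeating $W_i$ alone shows that $|\mathcal M_i(\alpha_i^{m_i})|>1$ for some $m_i\ge k$. Now insert $m_i$ copies of $W_i$ into $\rho$, for all $i$ at once. The observation of $i$ on the resulting run has $\alpha_i^{m_i}$ as a prefix, so this run is a $k$-witness.

*Disjoint observers.* Call a transition a *move* if it is not a self-loop. Call $i$ *free* if some cycle $U_i$, occurring as a segment of $\rho$, contains both an $i$-visible transition and an $i$-silent move. Whenever a run is at the source of an $i$-silent move, the estimate of $i$ contains both ends of that move, whatever happened earlier.

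For each $i$ we insert cycles into $\rho$, at the place where they originally start. Insertions at the same place are made one after another.

- (a) *$i$ is not free.* Then all $i$-silent transitions of $W_i$ are self-loops. Delete them, and insert $k$ copies of the remaining cycle. All its events are in $T_i$, so no other observer sees it.
- (b) *$i$ is free, and some observer $j$ sees all moves of $U_i$.* Then $j\ne i$, so all moves of $U_i$ are $i$-silent. The $i$-visible transition of $U_i$ is therefore a self-loop, say at $x$. Insert $k$ copies of it, which only $i$ sees. Since $U_i$ is closed and contains a move, one of its moves leaves $x$. So $i$ is defeated at level $k$.
- (c) *$i$ is free, and no observer sees all moves of $U_i$.* Insert $k+1$ copies of $U_i$. The $i$-silent move in the last copy defeats $i$ at level $k$. Every observer that sees a transition of $U_i$ misses one of its moves, and hence is free.

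The defeats in (b) and (c) do not depend on the other insertions. An observer $i$ that is not free sees no insertion except its own. Its shadow can stay in place during the other insertions. During each of its own $k$ copies it can repeat its loop, because each copy has the same observation as $W_i$. Thus the pair $(x_{\tau_i},y^i_{\tau_i})$ is still reached, now after at least $k$ observations. The new run is a $k$-witness. ∎

**Theorem 2.** *For all $L,m\ge2$ there is a standard co-detectable FSA with $L$ observers, $(L+1)m+L+2$ states, and least delay $m^{L+1}+1$. Consequently, for fixed $L\ge2$, the largest least delay among co-detectable FSAs with at most $n$ states is $\Theta(n^{L+1})$.*

*Proof.* The events are $e_0,\dots,e_L,\#,t_1,\dots,t_L$, and $\ell$ is the identity. Observer $i$ sees all events except $t_i$. Take disjoint base-$m$ counters $\mathcal C_0,\dots,\mathcal C_L$, with initial states $q_0,\dots,q_L$. Add the initial state $x_0$, states $y_1,\dots,y_L,z$, and transitions
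$$x_0\xrightarrow{\#}q_0,\qquad x_0\xrightarrow{t_j}y_j\xrightarrow{\#}q_j\quad(j\in[1,L]).$$
From $z$ and from every counter state, add a $\#$-transition to $z$.

By Lemma 1, all counters read some word $w$ of length $m^{L+1}-1$. After $\#w$, the estimate of $i$ contains a state of $\mathcal C_0$ and a state of $\mathcal C_i$. So $\#w\#^\omega$ gives an $m^{L+1}$-witness.

It remains to show that $m^{L+1}+1$ is a delay. If a run starts with $t_j$, any observer $i\ne j$ knows the state from its first observation on. Otherwise the run starts with $\#w$, where $|w|=m^{L+1}$. If $w$ contains $\#$, all estimates equal $\{z\}$ from then on. If not, $\mathcal C_0$ reads $w$, so by Lemma 1 some $\mathcal C_i$ with $i\ge1$ does not. Observer $i$ has then excluded its only alternative branch and knows the state forever.

The last assertion follows from this construction and Theorem 1. ∎

#### 3.1.3 Complexity analysis

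We first record a quantitative form of Zhang's PSPACE bound.

**Proposition 4.** *The complement of Problem 1 is decidable in nondeterministic space $O(L^2\log N)$.*

*Proof.* By Theorem 1, it suffices to guess the path of Proposition 3 for $k=D$. Store the current vertex and $L$ counters capped at $D$, each with $O(L\log N)$ bits. Testing edges, initial vertices and final vertices requires only reachability searches in $\mathcal S$. ∎

**Theorem 3.** *Problem 1 is PSPACE-complete. Hardness holds for standard FSAs with two outputs and $2\log_2L+2$ events, all observable, in which every observer sees every transition that lies on a cycle.*

*In contrast, for any $\varphi(N)=o(\log N)$, the restriction to $|T|\le\varphi(N)$ is not PSPACE-hard under logarithmic-space reductions.*

*Proof.* Membership follows from [10] or Proposition 4. For hardness, take an instance of Proposition 2 over $\{a,b\}$. By repeating automata, assume that there are $L=2^r$ of them with $r\ge1$. Index them as $\mathcal A_j$, $j\in\{0,1\}^r$, with initial states $q_j$.

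The FSA consists of disjoint copies of the $\mathcal A_j$, a state $z$ with self-loops $a$ and $b$, and states $y_u$ for binary words $u$ of length at most $r$. Its initial state is $y_\epsilon$. We add events $t_{h,v}$ for $h\in[1,r]$ and $v\in\{0,1\}$, and transitions
$$y_\epsilon\xrightarrow{a}z,\qquad y_u\xrightarrow{t_{|u|+1,v}}y_{uv}\quad(|u|<r),\qquad y_j\xrightarrow{a}q_j\quad(|j|=r).$$
The event $a$ has label $a$, and all other events have label $b$. Observer $i\in\{0,1\}^r$ sees all events except $t_{1,i_1},\dots,t_{r,i_r}$. Cycles use only $a$ and $b$, so the stated restrictions hold.

Observer $i$ sees the path from $y_\epsilon$ to $q_j$ as $b^{\Delta(i,j)}a$, where $\Delta$ is the Hamming distance. There are two kinds of infinite runs.

- *The run enters $\mathcal A_j$.* Let $i$ be the bitwise complement of $j$. It observes $b^ra$, which identifies $j$. It therefore knows the state from observation $r+1$ on.
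- *The run enters $z$.* Its event sequence is $aw$ with $w\in\{a,b\}^\omega$. For $\sigma\sqsubset w$, the set $\mathcal M_i(a\sigma)$ consists of $z$ and, if $\mathcal A_i$ reads $\sigma$, the state that $\mathcal A_i$ reaches.

If all $\mathcal A_i$ read an infinite word $w$, then $aw$ gives a $k$-witness for every $k$. Otherwise, for some $m$ they read no common word of length $m$, and $\max(r,m)+1$ is a delay. Since PSPACE is closed under complement, hardness follows.

Now suppose $|T|\le\varphi(N)$. After deleting repeated observers, $L\le2^{\varphi(N)}=N^{o(1)}$. By Proposition 4 and Savitch's theorem, such instances are decidable in deterministic space $N^{o(1)}$. Hardness would put all of PSPACE in linear space, contradicting the space hierarchy theorem. ∎

We turn to the restrictions in Table 1. The failure of a short delay has a short certificate.

**Proposition 5.** *Deciding whether a number $k$, given in unary, is a delay belongs to coNP.*

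*Proof.* Call an $i$-visible transition $(x,t,x')$ *$i$-branching* if at least two states $y$ satisfy $x\Rightarrow_i^{\ell(t)}y$. We claim that an infinite run defeats $i$ at level $k$ if and only if it has at least $k$ $i$-visible transitions and one of the following holds:

- (i) the estimate after exactly $k$ observations is not a singleton;
- (ii) an $i$-visible transition other than the first $k$ is $i$-branching.

Either condition clearly suffices. Conversely, take the shortest observed prefix of length at least $k$ whose estimate is not a singleton. If its length exceeds $k$, the preceding estimate is $\{x\}$, where $x$ is the source of the transition producing the last symbol. That transition is then $i$-branching. This proves the claim.

In a $k$-witness, mark for each $i$ the first $k$ $i$-visible transitions and, if needed, one transition as in (ii). Cut the run after the last mark, and repeatedly delete cycles that contain no mark. This preserves (i) or (ii) for every $i$. The result has length at most $nL(k+1)$, and an infinite transition sequence starts at its last state. Such a run can be guessed and checked in polynomial time. ∎

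**Proposition 6.** *Problem 1 is coNP-hard for standard FSAs with $p=c=d=1$. So is deciding whether $1$ is a delay.*

*Proof.* Take a CNF formula with $m$ variables and clauses $C_1,\dots,C_L$. Use events $g_1,\dots,g_L,o$ with label $a$, and unobservable events $u_0,u_1$. Put $T_i=\{g_i\}$.

Layer $0$ consists of the initial state. Layer $j\in[1,m]$ consists of states $(j,0)$ and $(j,1)$, and $u_v$ leads from each state of layer $j-1$ to $(j,v)$. The state $(j,v)$ has a self-loop $g_i$ whenever giving variable $j$ the value $v$ satisfies $C_i$. From layer $m$, the event $u_0$ leads to a state $z$ with a self-loop $o$.

Given a satisfying assignment, follow it and take each available self-loop $k\ge1$ times before entering $z$. Every observer sees at least $k$ symbols. After each of them, its estimate contains both the current layer state and $z$. This is a $k$-witness.

If the formula is unsatisfiable, then on every run some clause $C_i$ is satisfied by none of the visited states. Observer $i$ sees nothing, so $1$ is a delay. ∎

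By Theorem 1 and Proposition 5, the bound $c=1$ or $d=1$ puts the problem in coNP. We now show that $c=d=2$ already gives PSPACE-hardness. The difficulty is to make all observers agree on a word when any two of them share at most one event.

Let $L\ge4$ be even, and index the observers by $[0,L-1]$. Arrange events $g_0,\dots,g_{L-1}$ in a ring:
$$T_0=\{g_0,g_{L-1}\},\qquad T_i=\{g_{i-1},g_i\}\quad(i\ge1).$$
Let $P_i$ erase all events outside $T_i$. Define morphisms on words over $\{2,3\}$ by
$$\beta(v)=g_0^vg_1^v\cdots g_{L-1}^v,\qquad\beta_i=P_i\circ\beta.$$
Thus $\beta_0(v)=g_0^vg_{L-1}^v$, and $\beta_i(v)=g_{i-1}^vg_i^v$ for $i\ge1$.

**Lemma 2.** *Let $s\in\{g_0,\dots,g_{L-1}\}^*$ and $w_0,\dots,w_{L-1}\in\{2,3\}^*$ satisfy $P_i(s)\sqsubset\beta_i(w_i)$ for all $i$. If $|s|>3Lm$, then the $w_i$ have a common prefix of length $m$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Let $|u|_g$ be the number of occurrences of $g$ in $u$. The hypotheses for $i\ge1$ imply
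$$|u|_{g_0}\ge|u|_{g_1}\ge\dots\ge|u|_{g_{L-1}}\qquad\text{for all }u\sqsubset s. \tag{2}$$
Since $|s|>3L$, the event $g_0$ occurs at least four times in $s$. Let $v$ be the first letter of $w_0$, and let $u$ be the prefix of $s$ that precedes the $(v+1)$-st occurrence of $g_0$. Then $P_0(u)=g_0^vg_{L-1}^v$. By (2), every $g_i$ occurs exactly $v$ times in $u$.

A prefix of $\beta_i(w_i)$ in which both events occur equally often has the form $\beta_i(w')$ with $w'\sqsubset w_i$. For the prefix $P_i(u)$, the letters of $w'$ sum to $v\in\{2,3\}$. Any two letters sum to at least $4$, so $w'=v$.

Hence every $w_i$ starts with $v$, and $P_i(u)=\beta_i(v)$. Delete these first letters and the prefix $u$, which has length at most $3L$, and apply the induction hypothesis. ∎

**Theorem 4.** *Problem 1 is PSPACE-hard for standard FSAs with $p=c=d=2$.*

*Proof.* Take an instance $\mathcal A_0,\dots,\mathcal A_{L-1}$ of Proposition 2 over $\{2,3\}$, repeating automata so that $L\ge4$ is even. Use the ring of observers above. Label $g_j$ by $a$ for even $j$ and by $b$ for odd $j$. Each observer can tell its two events apart, so we identify $O_i$ with $P_i$. Add unobservable events $u_0,\dots,u_{L-1}$.

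The following branches leave the initial state and are otherwise disjoint.

- The *main branch* spells $\beta(2)$ and ends in a state $z$ with a self-loop for every $g_j$.
- *Branch $i$* spells $u_i\beta_i(2)$ and then enters the initial state of a copy of $\mathcal A_i$. In this copy, each transition with letter $v$ is replaced by a path spelling $\beta_i(v)$. Two such paths leaving the same state share their common prefix.

This FSA is standard. For $j\ne i$ we have $|T_i\cap T_j|\le1$, so branch $j$ shows at most one of the two labels to observer $i$. It therefore cannot produce the observation $\beta_i(2)$. For nonempty $\sigma\in T_i^*$, the main branch contributes only $z$ to $\mathcal M_i(\beta_i(2)\sigma)$. Consequently, for such $\sigma$,
$$|\mathcal M_i(\beta_i(2)\sigma)|>1\iff\sigma\sqsubset\beta_i(w)\text{ for some finite word }w\text{ read by }\mathcal A_i. \tag{3}$$

If all $\mathcal A_i$ read an infinite word $w$, then by (3) the sequence $\beta(2)\beta(w)$ gives a $k$-witness for every $k$.

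Conversely, suppose that the FSA is not co-detectable. Fix $m$ and take a $(3Lm+5)$-witness. On branch $j$, observer $(j+2)\bmod L$ sees nothing. So the witness uses the main branch, and its event sequence is $\beta(2)s$ for some infinite $s$.

By (3), for every $i$ the first $3Lm+1$ symbols of $P_i(s)$ exist and form a prefix of some $\beta_i(w_i)$, where $\mathcal A_i$ reads $w_i$. Thus Lemma 2 applies to the prefix of $s$ of length $3Lm+1$, and the $\mathcal A_i$ read a common word of length $m$. As $m$ was arbitrary, they read a common infinite word. ∎

**Theorem 5.** *Fix $\bar L,\bar p,\bar c,\bar d\in\mathbb Z_+\cup\{\infty\}$. On instances obeying these bounds, Problem 1 is*

1. *NL-complete if $\bar L<\infty$;*
2. *coNP-complete if $\bar L=\infty$ and $\min(\bar p,\bar c,\bar d)=1$;*
3. *PSPACE-complete otherwise.*

*Proof.* In case 1, membership follows from Proposition 4. Hardness needs only one event and one observer (cf. [7]). Regard an acyclic graph as an FSA with a single visible event, started at a given source. Add states $z,z'$ with self-loops, a transition from every vertex to $z$, and one from a given target to $z'$. The estimate eventually equals $\{z,z'\}$ if the target is reachable, and $\{z\}$ otherwise.

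In case 2, the observers are unary or disjoint. Membership follows from Theorem 1 and Proposition 5 with $k=n^2$, and hardness from Proposition 6.

Case 3 follows from Proposition 4 and Theorem 4. ∎

**Corollary 1.** *Deciding whether a given $k$ is a delay is coNP-complete if $k$ is written in unary, and PSPACE-complete if $k$ is written in binary.*

*Proof.* The first claim combines Propositions 5 and 6. For the second, guess the path of Proposition 3 using binary counters. Hardness follows from Theorems 1 and 3 with $k=D$. ∎

### 3.2 Co-diagnosability

#### 3.2.1 Formulation

The input now also contains a set $T_f\subseteq T$ of *faulty* events. A sequence is *normal* if it contains none of them. Put
$$\mathcal N_i=\{O_i(u):u\in L(\mathcal S)\text{ is normal}\}.$$

**Definition 2 (cf. [10]).** The FSA is *co-diagnosable* if there is $k$ such that, whenever $ss'\in L(\mathcal S)$, the sequence $s$ ends in a faulty event, and $|s'|\ge k$, we have $O_i(ss')\notin\mathcal N_i$ for some $i$.

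#### 3.2.2 Equivalent condition for unary observers

For unary observers, $\mathcal N_i$ is a prefix-closed set of words over one letter. By pumping, it either contains all such words or contains only words shorter than $n$. In the second case call $i$ *bounded*. The sets $\mathcal N_i$ can thus be determined in polynomial time.

**Proposition 7.** *With unary observers, $\mathcal S$ is not co-diagnosable if and only if some finite run, with event sequence $s$, has the following properties: $s$ contains a faulty event, $O_i(s)\in\mathcal N_i$ for all $i$, and the last state lies on a cycle that is silent for all bounded observers. The run can be chosen shorter than $2n$.*

*Proof.* "if": Repeat the cycle arbitrarily often.

"only if": A sequence $ss'$ violating Definition 2 has fewer than $Ln$ events visible to bounded observers. If $s'$ is long enough, it therefore has $n$ consecutive events silent for all of them. The corresponding transitions contain a cycle. Cut the run at the start of that cycle.

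Finally, delete cycles before and after one chosen faulty transition. This only shortens the observations, so they remain in the sets $\mathcal N_i$. ∎

#### 3.2.3 Complexity analysis

We use the following fact from [10, Theorems 5–8 and their proofs]. The negations of co-diagnosability and co-predictability are decided by nondeterministic searches that store a constant number of states of a product of $L+1$ copies of $X$. These searches use space $O(L\log N)$. Both properties are thus in PSPACE, and in NL for bounded $L$.

**Theorem 6.** *On instances obeying fixed bounds $(\bar L,\bar p,\bar c,\bar d)$, co-diagnosability is NL-complete if $\bar L<\infty$, coNP-complete if $\bar L=\infty$ and $\min(\bar p,\bar c)=1$, and PSPACE-complete otherwise.*

*Proof.* The upper bounds follow from the preceding paragraph and Proposition 7. In all reductions below, $f$ is the only faulty event, and the events $f,u,u_j$ are unobservable.

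*NL-hardness* (as in [1, 10]). Regard a graph as an FSA with one visible event $a$ and one observer, started at a given source. From a given target, let both $f$ and $u$ lead to a new state with a self-loop $a$. The property fails exactly when the target is reachable.

*coNP-hardness with $p=c=d=1$.* Take a CNF formula whose clauses $C_1,\dots,C_L$ each have three literals on distinct variables. Use events $g_1,\dots,g_L,o$ with label $a$, and put $T_i=\{g_i\}$.

Build an acyclic part $H$ by joining in series one pair of parallel paths per variable. The path for value $v\in\{0,1\}$ starts with $u_v$. It then emits $g_i$ once for each clause $C_i$ in which this value makes a literal false. A traversal of $H$ emits every $g_i$ at most twice if and only if it describes a satisfying assignment.

From the initial state, a path spelling $u\,g_1^2\cdots g_L^2$ leads to a state $z$ with a self-loop $o$. The event $f$ leads from the initial state to the start of $H$, and $o$ leads from the end of $H$ to $z$. Then $\mathcal N_i=\{\epsilon,a,aa\}$, and every sufficiently long faulty run traverses $H$. So co-diagnosability fails exactly when the formula is satisfiable.

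*PSPACE-hardness with $p=c=2$ and $d=1$.* Take an instance $\mathcal A_1,\dots,\mathcal A_L$ of Proposition 2 over $\{a,b\}$. Put $T_i=\{a_i,b_i\}$, with $\ell(a_i)=a$ and $\ell(b_i)=b$. Define a morphism by
$$B(a)=a_1\cdots a_L,\qquad B(b)=b_1\cdots b_L,$$
so that $O_i(B(w))=w$ for all $i$.

From the initial state, $u_i$ leads to a copy of $\mathcal A_i$ over $\{a_i,b_i\}$, and $f$ leads to a state carrying two cycles that spell $B(a)$ and $B(b)$. Then $\mathcal N_i$ is the set of finite words read by $\mathcal A_i$. The faulty sequences are the nonempty prefixes of the words $fB(w)$. Hence co-diagnosability fails exactly when the $\mathcal A_i$ read common words of every length. ∎

### 3.3 Co-predictability

#### 3.3.1 Formulation

**Definition 3 (cf. [10]).** The FSA is *co-predictable* if there is $k$ with the following property. For every $s\in L(\mathcal S)$ ending in a faulty event, there are a normal prefix $s'\sqsubset s$ and an observer $i$ such that no normal $uv\in L(\mathcal S)$ satisfies both $O_i(u)=O_i(s')$ and $|v|\ge k$.

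#### 3.3.2 Equivalent condition

Let $\mathcal N_i^\infty$ be the set of words $O_i(u)$, where $u$ is a finite prefix of a normal sequence in $L^\omega(\mathcal S)$. This set is prefix-closed. The next statement is Zhang's criterion [10, Theorem 7], expressed in terms of languages.

**Proposition 8.** *The FSA is not co-predictable if and only if there are a normal $s$ and $f\in T_f$ with $sf\in L(\mathcal S)$ and $O_i(s)\in\mathcal N_i^\infty$ for all $i$.*

*Proof.* "if": Every normal prefix $s'$ of $sf$ satisfies $O_i(s')\in\mathcal N_i^\infty$ for all $i$. So $sf$ violates Definition 3 for every $k$.

"only if": Take a sequence violating Definition 3 for $k=n$, and let $s$ be its longest normal prefix. For each $i$ there is a normal $uv\in L(\mathcal S)$ with $O_i(u)=O_i(s)$ and $|v|\ge n$. The transitions of $v$ contain a cycle, so $u$ has an infinite normal continuation. ∎

#### 3.3.3 Complexity analysis

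**Theorem 7.** *On instances obeying fixed bounds $(\bar L,\bar p,\bar c,\bar d)$, co-predictability is NL-complete if $\bar L<\infty$, coNP-complete if $\bar L=\infty$ and $\min(\bar p,\bar c)=1$, and PSPACE-complete otherwise.*

*Proof.* The NL and PSPACE upper bounds were recalled in Section 3.2.3. The NL-hardness reduction of Theorem 6 applies unchanged.

*Membership in coNP.* For unary observers, deleting cycles from the run of $s$ preserves the condition of Proposition 8. So we may guess $s$ with $|s|<n$. To test $O_i(s)\in\mathcal N_i^\infty$, delete the faulty transitions, compute the estimate for $O_i(s)$, and check whether a cycle is reachable from it. This takes polynomial time.

*coNP-hardness with $p=c=d=1$.* Keep the part $H$, the state $z$ with its self-loop, and the path $u\,g_1^2\cdots g_L^2$ from the proof of Theorem 6. Now let $H$ start at the initial state, and let $f$ lead from its end to $z$. Every infinite normal run starts with $u$, so $\mathcal N_i^\infty=\{\epsilon,a,aa\}$. By Proposition 8, co-predictability fails exactly when the formula is satisfiable.

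*PSPACE-hardness with $p=c=2$ and $d=1$.* Take complete DFAs $\mathcal B_1,\dots,\mathcal B_L$ over $\{a,b\}$, as in Proposition 1. Use the sets $T_i=\{a_i,b_i\}$ and the morphism $B$ from the proof of Theorem 6. For a word $w=\alpha_1\cdots\alpha_m$, put $\kappa(w)=a\alpha_1\cdots a\alpha_m\,b$.

From the initial state, $u_0$ leads to the state $z$ of a main branch consisting of the paths
$$z\xrightarrow{B(a)}z',\qquad z'\xrightarrow{B(a)}z,\qquad z'\xrightarrow{B(b)}z,\qquad z\xrightarrow{B(b)f}z.$$
For $i\in[1,L]$, the event $u_i$ leads to a copy of $\mathcal B_i$. In it, a transition $q\xrightarrow{a}q'$ becomes $q\xrightarrow{a_i}\hat q\xrightarrow{a_i}q'$, and a transition $q\xrightarrow{b}q'$ becomes $q\xrightarrow{a_i}\hat q\xrightarrow{b_i}q'$. From each accepting state, $b_i$ leads to a new state with a self-loop $a_i$.

The normal sequences that can be followed by $f$ are exactly the words $u_0B(\kappa(w))$. Every observer sees such a word as $\kappa(w)$. Consider a normal run that observer $i$ sees as $\kappa(w)$.

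- In the main branch, it has entered the path $B(b)f$, and so has no infinite normal continuation.
- In the copy of $\mathcal B_j$ with $j\ne i$, there is no such run, since $i$ sees nothing there.
- In the copy of $\mathcal B_i$, such a run exists exactly when $\mathcal B_i$ accepts $w$. It then ends at the self-loop.

Thus $\kappa(w)\in\mathcal N_i^\infty$ if and only if $\mathcal B_i$ accepts $w$. By Proposition 8, co-predictability fails exactly when the $\mathcal B_i$ accept a common word. ∎

**Remark 2.** All FSAs in our coNP- and PSPACE-hardness proofs are standard.

## 4 Conclusion

Co-detectability is PSPACE-complete, which closes the gap left in [10]. For each of the three decentralized properties, we have determined the complexity under all constant bounds on the numbers of observers, outputs, events per observer, and observers per event.

The classifications differ only for disjoint observers. A plant can send a word to such observers one observer at a time, and this makes the two fault problems PSPACE-hard. But each observer then misses state changes and is uncertain about the state in any case. This is the mechanism behind the quadratic delay bound, and hence behind membership of co-detectability in coNP for disjoint observers.

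We have not classified the problems by the shape of the overlap between observers, beyond the numerical bounds above. That finer classification is left for future work.
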